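# Group Solvability without Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agostini and Montagna showed that a class of structures is solvable by a group of learning agents whenever each structure satisfies some admissible sentence. They also showed that computable agents cannot solve the models of arithmetic. Their groups contain, for each structure, a **leader** who computes it unaided. We ask how weak the members of a group can be.

If a solvable class contains a computable structure, agents of minimal Turing degree suffice. For a two-structure problem coding a noncomputable set $X$, we find exactly which degrees occur in groups with no member computing $X$. With unrestricted agents, they are the nonzero degrees not above $X$. If agents must be eventually correct against every partner, they are the hyperimmune degrees not above $X$ in which $X$ is hyperarithmetic. If, in addition, agents may never restart, there are none. For agents of the second kind, the lower bound for arithmetic extends from computable to computably traceable agents. For unrestricted agents this extension is false.

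## 1 Introduction

In the paradigm of $\mathbf{Gr}^\pi$-solvability [AM01], pairs of agents describe structures to each other and agree in the limit on a sentence true in both. Two results of that paper mark its range. By Theorem (60) there, a class is solvable as soon as each of its members satisfies a sentence of $\pi$. By Theorem (80), no group of computable agents solves the class of models of bounded arithmetic.

The proof of the first result elects a leader, who reads out a stored description while the partner copies it. This suggests a question about the distance between the two results.

(1) Can a group describe a structure that none of its members can compute?

The answer depends on what agents must do when they meet outsiders. A *weakly self-centered* agent, in the terminology of [AM01], describes a structure of the class and guesses correctly about it against any partner, after finitely many false starts. A *self-centered* agent is allowed no false start.

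Let $X$ be a noncomputable set, and consider the problem of telling $\langle N,0,\mathrm{succ},X\rangle$ from a one-element structure. We prove that the following are exactly the degrees $\mathbf d$ of members of solving groups in which nobody computes $X$.

| Members | Possible degrees |
|---|---|
| unrestricted | $\mathbf d\neq\mathbf 0$ and $X\not\le_T\mathbf d$ |
| weakly self-centered | $\mathbf d$ hyperimmune, $X$ hyperarithmetic in $\mathbf d$, and $X\not\le_T\mathbf d$ |
| self-centered | none |

In the second case, a single hyperimmune-free member forces the group to have a leader. The reason is a lower bound on communication: any bound on the sizes of its partner's messages lets the describing agent compute $X$.

Section 2 states the classification in general form. Section 3 proves the lower bounds, and Sections 4 and 5 construct groups that attain them. Section 6 returns to arithmetic and separates the three kinds of group. Earlier work is discussed in Section 7.

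### 1.1 A Note on Notation

$N$ is the set of natural numbers. Finite objects are identified with numbers by computable bijections. For an infinite sequence $a$, we write $a|_n$ for its first $n$ terms and call $a_t,a_{t+1},\dots$ its **$t$-tail**. The $e$th partial function computable from $x$ is $\varphi^x_e$, and $\oplus$ is the Turing join. A total function $Z$ is **DNR** if $Z(n)\ne\varphi_n(n)$ whenever the latter is defined.

A degree is **hyperimmune** if it computes a function bounded by no computable function, and **hyperimmune-free** otherwise. A **trace** for $g$ is a computable sequence of finite sets $D_n$, given by canonical indices, with $g(n)\in D_n$ for all $n$. A degree is **computably traceable** if every function it computes has a trace with $|D_n|\le 2^n$ [TZ01]. Such degrees are hyperimmune-free. A degree is **minimal** if it is nonzero and only $\mathbf 0$ lies strictly below it. "Hyperarithmetic in $x$" means $\Delta^1_1(x)$.

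## 2 The Paradigm

### 2.1 Components

#### 2.1.1 Environments.

Vocabularies are computable and structures are countable. An **environment for** $\mathcal S$ is an infinite sequence listing exactly the literals true in $\mathcal S$ under some assignment of the variables $v_0,v_1,\dots$ onto its domain. A sequence **describes** $\mathcal S$ if one of its tails is an environment for $\mathcal S$.

(2) LEMMA: If $b$ describes $\mathcal S$, then the longest satisfiable tail of $b$ is an environment for $\mathcal S$. Hence $b$ describes only one structure up to isomorphism.

*Proof:* An environment contains each atomic formula or its negation, so no larger set of literals is satisfiable. Structures with a common environment are isomorphic [AM01, Lemma (7)]. ■

#### 2.1.2 Agents and dynamics.

An **agent** $\Psi$ is a total function that assigns to each finite sequence of literals a literal, its **action**, and a sentence, its **guess**. Its degree is the Turing degree of this function. The background world of every agent will be the class under consideration, so we omit it.

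For a sequence $a$ of literals, $\Psi[a]$ is the sequence whose $n$th term is the action of $\Psi$ on $a|_n$. The **play** of $\Psi$ and $\Phi$ is the unique pair $(b,a)$ with $b=\Psi[a]$ and $a=\Phi[b]$. We say that $\Psi$ **describes $\mathcal S$ against** $\Phi$ if $b$ describes $\mathcal S$.

To **send the number** $n$ is to output $v_n\doteq v_n$. These literals belong to every environment, so they may be inserted into one freely. We write $\bot$ for $\neg\,v_0\doteq v_0$.

#### 2.1.3 Success.

A **problem** $(\mathbf A,\pi)$ consists of a nonempty class $\mathbf A$ of structures and a set $\pi$ of sentences such that every member of $\mathbf A$ satisfies some member of $\pi$. By [AM01, Theorem (69)], these are precisely the pairs that groups can solve. The next two definitions restate Definitions (20), (53) and (24) of that paper.

(3) DEFINITION: Two agents **coordinate** if, in their play, each describes a member of $\mathbf A$ and their guesses converge to one sentence of $\pi$ true in both structures. A nonempty set $\Sigma$ of agents is a **solving group** if

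- (a) any two members, equal or not, coordinate, and
- (b) for all $\Phi\in\Sigma$ and $\mathcal M\in\mathbf A$, some $\Psi\in\Sigma$ describes $\mathcal M$ against $\Phi$.

(4) DEFINITION: $\Psi$ is **weakly self-centered** if, for every sequence $a$ of literals, $\Psi[a]$ describes some $\mathcal S\in\mathbf A$ and the guesses of $\Psi$ along $a$ converge to a sentence of $\pi$ true in $\mathcal S$. It is **self-centered** if moreover $\Psi[a]$ is always an environment. A group has one of these properties if all its members do.

In [AM01] a tail omits at least one term. This makes no difference below, since the first action of every agent we construct can be discarded.

A problem is **grounded** if some $\mathcal B\in\mathbf A$ has a computable environment. We then fix such a $\mathcal B$, such an environment, and a sentence $\beta\in\pi$ true in $\mathcal B$. Some assumption of this kind is needed to obtain weak agents, because every member of a solving group computes a structure of $\mathbf A$ by playing against itself.

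### 2.2 Leaders

(5) DEFINITION: An agent, set or degree **knows** $\mathcal M$ if it computes an environment for $\mathcal M$. A member of a group who knows $\mathcal M$ is a **leader for** $\mathcal M$.

A structure $\mathcal M\in\mathbf A$ is **isolated** if some existential sentence holds in $\mathcal M$ and in no member of $\mathbf A$ not isomorphic to $\mathcal M$.

Suppose $\mathcal M$ is generated by a finite tuple $\bar c$. Its **word problem** is the set $X$ of literals $\lambda(\bar v)$ true of $\bar c$. Then $x$ knows $\mathcal M$ iff $X\le_T x$. In one direction, fix variables that name $\bar c$ in the environment. In the other, assign to $v_i$ the value of the $i$th term in $\bar c$.

(6) DEFINITION: A **record for** $\mathcal S\in\mathbf A$ is a pair $(\theta,e)$, where $\theta\in\pi$ is true in $\mathcal S$ and $e$ is an environment for $\mathcal S$. A **certificate** is a set of records such that every member of $\mathbf A$ satisfies the sentence of at least one of them. A degree $\mathbf d$ is **adequate** if some certificate is $\Sigma^1_1(\mathbf d)$.

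Adequate degrees exist, since $\pi$ is countable and one record per sentence is enough. If $x$ has adequate degree and is hyperarithmetic in $y$, then $y$ has adequate degree, since $\Sigma^1_1(x)\subseteq\Sigma^1_1(y)$.

### 2.3 The Classification

(7) THEOREM: Let $(\mathbf A,\pi)$ be a grounded problem. Let $\mathcal M\in\mathbf A$ be isolated and finitely generated, with noncomputable word problem $X$.

- (a) A degree $\mathbf d$ occurs in a solving group with no leader for $\mathcal M$ iff $\mathbf d\ne\mathbf 0$ and $X\not\le_T\mathbf d$.
- (b) A degree $\mathbf d$ occurs in a weakly self-centered solving group with no leader for $\mathcal M$ iff $\mathbf d$ is hyperimmune and adequate and $X\not\le_T\mathbf d$. Such degrees exist, and a single such group contains agents of all of them.
- (c) Every self-centered solving group has a leader for $\mathcal M$.

The proof is completed in Section 5.1. The table in the introduction is the following instance.

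(8) *Example:* Let $X\subseteq N$ be noncomputable, let $\mathcal M=\langle N,0,\mathrm{succ},X\rangle$, and let $\mathcal B$ be a one-element structure for the same vocabulary. Let $\varepsilon$ say that there are at least two elements. Theorem (7) applies to $(\{\mathcal B,\mathcal M\},\{\varepsilon,\neg\varepsilon\})$, and the word problem of $\mathcal M$ has the degree of $X$.

Here $\mathbf d$ is adequate iff $X$ is hyperarithmetic in $\mathbf d$. Indeed, given a certificate, $n\in X$ iff some record $(\varepsilon,e)$ in it asserts the predicate of the $n$th numeral, and $n\notin X$ iff some such record denies it. So a $\Sigma^1_1(\mathbf d)$ certificate makes $X$ a $\Delta^1_1(\mathbf d)$ set. Conversely, $X$ computes a record for each of the two structures.

## 3 Lower Bounds

Throughout this section $(\mathbf A,\pi)$ is an arbitrary problem.

### 3.1 Restarts

A weakly self-centered agent must describe a structure of $\mathbf A$ against every partner that does not make it restart. We first isolate a closed set of such partners.

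(9) LEMMA: Let $\Psi$ be weakly self-centered, let $\Psi[a]$ describe $\mathcal M$, and let $\varepsilon$ be an existential sentence true in $\mathcal M$. There are $t\in N$ and a $\Pi^0_1(\Psi)$ class $C\subseteq N^N$ containing $a$ such that, for every $a'\in C$, the $t$-tail $e(a')$ of $\Psi[a']$ is an environment for a member of $\mathbf A$ satisfying $\varepsilon$. If $\Psi$ is self-centered, $C$ contains a computable sequence.

*Proof:* Put $b=\Psi[a]$, and let its longest satisfiable tail start at $t$. By Lemma (2) this tail is an environment for $\mathcal M$. Choose $n\ge t$ so large that $b_t,\dots,b_n$ imply $\varepsilon$ and, if $t>0$, that $b_{t-1},\dots,b_n$ are jointly unsatisfiable. Let
$$C=\{a'\mid a'|_n=a|_n\text{ and the }t\text{-tail of }\Psi[a']\text{ is satisfiable}\}.$$
Unsatisfiability has a finite proof, so $C$ is $\Pi^0_1(\Psi)$.

For $a'\in C$, the sequence $\Psi[a']$ begins with $b_0,\dots,b_n$. Its longest satisfiable tail is therefore $e(a')$. By Definition (4) and Lemma (2), this is an environment for a member of $\mathbf A$, and that member satisfies $\varepsilon$.

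If $\Psi$ is self-centered, then $t=0$ and $C$ contains every extension of $a|_n$. ■

(10) PROPOSITION: Let $\varepsilon$ be an existential sentence true in some member of $\mathbf A$. Every self-centered solving group has a member who knows a structure of $\mathbf A$ satisfying $\varepsilon$.

*Proof:* Some member $\Psi$ describes a model of $\varepsilon$. Take a computable $a'\in C$ in Lemma (9). Then $\Psi$ computes $e(a')$. ■

### 3.2 The Size of Messages

Recall that literals are identified with their codes.

(11) THEOREM: Let $\mathcal M\in\mathbf A$ be isolated and finitely generated. Suppose that $\Psi$ is weakly self-centered and that $\Psi[a]$ describes $\mathcal M$. If $a_n\le g(n)$ for all $n$, then $\Psi\oplus g$ knows $\mathcal M$.

*Proof:* Apply Lemma (9) to a sentence isolating $\mathcal M$, and let
$$Q=\{a'\in C\mid a'_n\le g(n)\text{ for all }n\}.$$
This is a nonempty compact $\Pi^0_1(\Psi\oplus g)$ class. For every $a'\in Q$, the sequence $e(a')$ is an environment for $\mathcal M$.

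Let $X$ be the word problem of a generating $k$-tuple. For each $k$-tuple $\bar w$ of variables, let $Q_{\bar w}$ consist of those $a'\in Q$ for which $e(a')$ contains no $\lambda(\bar w)$ with $\lambda(\bar v)\notin X$. These sets are closed. They cover $Q$, because every environment names the generators. By the Baire category theorem there are a tuple $\bar w$ and a string $\tau$ such that the set $Q'$ of extensions of $\tau$ in $Q$ is nonempty and contained in $Q_{\bar w}$.

We claim that $\lambda(\bar v)\in X$ iff, for some $m$, the literal $\lambda(\bar w)$ occurs among the first $m$ terms of $e(a')$ for every $a'\in Q'$. If $\lambda\notin X$, it occurs for no $a'\in Q'$, and $Q'\ne\emptyset$. If $\lambda\in X$, the opposite literal never occurs. So $\lambda(\bar w)$ occurs for every $a'\in Q'$, and compactness supplies $m$.

The condition in the claim says that some member of an effective sequence of $g$-bounded $\Pi^0_1(\Psi\oplus g)$ classes is empty. It is therefore computably enumerable in $\Psi\oplus g$. Exactly one of two opposite literals belongs to $X$, so $X\le_T\Psi\oplus g$. ■

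(12) LEMMA: If $\Phi$ has hyperimmune-free degree, then its actions against any agent $\Psi$ are bounded by a function $g\le_T\Psi$.

*Proof:* Let $u$ be computable and bound the action of $\Phi$ on every input. Given $g(0),\dots,g(n-1)$, let $g(n)$ be the largest value of $u(\Psi[a']|_n)$ over sequences $a'$ with $a'_i\le g(i)$ for $i<n$. Only finitely many initial segments matter, so $g\le_T\Psi$. Induction on $n$ shows that $g$ is a bound. ■

Together with Definition (3)(b), these results give the following.

(13) COROLLARY: A weakly self-centered solving group with a member of hyperimmune-free degree has a leader for every isolated, finitely generated member of $\mathbf A$.

### 3.3 Adequacy

The next bound applies to every member, whether or not the group has leaders.

(14) PROPOSITION: Every member of a weakly self-centered solving group has adequate degree.

*Proof:* Let $\Phi$ be a member. Let $S$ be the set of pairs $(\theta,e)$ such that, for some sequence $b$, the guesses of $\Phi$ along $b$ converge to $\theta$ and $e$ is the longest satisfiable tail of $\Phi[b]$. The condition on $b$ is arithmetical in $\Phi$, so $S$ is $\Sigma^1_1(\Phi)$. By Definition (4) and Lemma (2), it consists of records.

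Given $\mathcal M\in\mathbf A$, some member describes $\mathcal M$ against $\Phi$. The two coordinate, so the guesses of $\Phi$ in that play converge to a sentence true in $\mathcal M$. Hence $S$ is a certificate. ■

## 4 Weakly Self-Centered Groups

We now show that hyperimmunity and adequacy suffice. Informally, one agent holds a description in a vault that it cannot open. The vault releases one piece at a time, together with a question, and the partner must answer before the next piece is released. A wrong answer leads to a dead end after finitely many steps, and then the holder restarts. The partner protects itself by checking the pieces against a certificate.

### 4.1 Vaults

(15) DEFINITION: A **vault** is a function $G:N^{<N}\to N$. If $G(\rho)=1+\langle c,m\rangle$, we call $c$ the **content** and $m$ the **question** at $\rho$. A **path** of $G$ is a sequence $p\in N^N$ with $G(p|_i)\ne0$ for all $i$.

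(16) LEMMA: Let $f$ be bounded by no computable function, let $h\in N^N$, and let $X_0,X_1,\dots$ be noncomputable sets. There is a vault $G$ with the following properties.

- (a) $G$ has exactly one path $p$.
- (b) For each $i$, the content at $p|_i$ is $h(i)$, and $p(i)=f(m_i)$, where $m_i$ is the question at $p|_i$.
- (c) $G$ has hyperimmune degree, computes no $X_j$, and computes no DNR function.

*Proof:* At the start of stage $i$ we have $\rho=p|_i$. The function $G$ has been defined exactly on the strings that do not extend $\rho$, and only finitely many of its values are nonzero. (A string counts as extending itself.)

An **$m$-completion** is a vault $H$ that agrees with the part of $G$ already defined and satisfies $H(\rho)=1+\langle h(i),m\rangle$. It is **finite** if it has finitely many nonzero values. At a fixed stage, the finite $m$-completions can be listed effectively, uniformly in $m$. Any halting computation from an $m$-completion is also a computation from a finite one.

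We end the stage by choosing $m$ and a finite $m$-completion $H$. We then put $p(i)=f(m)$ and copy $H$ into $G$ on all strings that do not extend $\rho^\frown f(m)$. This has two consequences. First, the final $G$ is an $m$-completion. Second, if a computation from $H$ queries only strings whose entries are all below $f(m)$, then it is a computation from $G$.

Each stage is devoted to one of the following countably many requirements.

*Requirement $\varphi^G_e\ne X_j$.* Suppose first that, for some $m$, no two finite $m$-completions give different halting values of $\varphi_e$ on the same input. Choose that $m$ and any finite $m$-completion. If $\varphi^G_e$ is total, we can compute it by searching the finite $m$-completions. So it is not $X_j$.

Otherwise, for each $m$ we can effectively find two finite $m$-completions and an input on which they give different values. Let $u(m)$ bound the entries of all strings queried in these two computations. The function $u$ is total and computable, so $f(m)>u(m)$ for some $m$. Choose this $m$, and one of the two completions whose value disagrees with $X_j$. That computation is preserved.

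*Requirement $\varphi^G_e$ is not DNR.* Suppose first that, for some $m$, there are no finite $m$-completion $H$ and input $n$ for which $\varphi^H_e(n)$ and $\varphi_n(n)$ halt with the same value. Choose that $m$ and any finite $m$-completion. If $\varphi^G_e$ were total, then taking the first value $\varphi^H_e(n)$ found among the finite $m$-completions would define a computable DNR function. So $\varphi^G_e$ is not total.

Otherwise, find such $H$ and $n$ effectively for each $m$, and let $u(m)$ bound the entries queried. Choose $m$ with $f(m)>u(m)$, together with its $H$. Then $\varphi^G_e(n)=\varphi_n(n)$.

*Requirement $\varphi_e$ does not bound $G$.* Take $m=0$ and $\tau=\rho^\frown(f(0)+1)$. Choose a finite $0$-completion $H$, with $H(\tau)>\varphi_e(\tau)$ if the latter is defined. Then $G(\tau)=H(\tau)$.

This gives (b) and (c), and $p$ is a path. If $q\ne p$, then $q|_i\ne p|_i$ for some $i$. No initial segment of $q$ extends $p|_i$, so $G$ is nonzero on only finitely many of them. Hence $q$ is not a path. ■

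### 4.2 The Group

The next theorem strengthens [AM01, Theorem (60)] for grounded problems. The class $\mathbf A$ may be uncountable and need not be definable.

(17) THEOREM: Let $(\mathbf A,\pi)$ be a grounded problem and let $X_0,X_1,\dots$ be noncomputable sets. Let $\mathcal D_1$ be the set of hyperimmune adequate degrees. Let $\mathcal D_0$ consist of those members of $\mathcal D_1$ that compute no $X_j$ and no DNR function. Then $\mathcal D_0\neq\emptyset$, and every $\mathcal D$ with $\mathcal D_0\subseteq\mathcal D\subseteq\mathcal D_1$ is exactly the set of degrees of the members of some weakly self-centered solving group.

*Proof:* In Lemma (16), $h(i)=c$ holds iff some path of $G$ has content $c$ at level $i$, and also iff every path does. So $h$ is hyperarithmetic in $G$. If $h$ has adequate degree, the degree of $G$ therefore belongs to $\mathcal D_0$. In particular $\mathcal D_0\ne\emptyset$.

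A **certificate tree** is a tree $T$ of finite sequences of triples $(\theta,\lambda,w)$, with the sentence $\theta$ constant along each sequence, such that
$$\{(\theta,(\lambda_i)_i)\mid(\theta,\lambda_i,w_i)_i\text{ is a path of }T\text{ for some }(w_i)_i\in N^N\}$$
is a certificate. By the normal form for $\Sigma^1_1$ sets, every adequate degree computes such a tree.

Read the contents of a vault as quintuples $(\theta,\lambda,w,\mu,j)$, where $\theta$ is a sentence, $\lambda,\mu$ are literals, and $w,j\in N$. Call a vault **sound** if, along each of its paths, the sentence $\theta$ is constant and $(\theta,(\mu_i)_i)$ is a record. The zero vault is sound.

Let $\Sigma$ contain one agent for each tuple $(k,x,f,T,G)$ such that:

- $k\in N$, called the **rank**;
- $x\subseteq N$ has degree in $\mathcal D$;
- $f\le_T x$ is bounded by no computable function;
- $T\le_T x$ is a certificate tree;
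- $G\le_T x$ is a sound vault.

To **quit** is to output $\bot$ once and from then on to ignore the partner. After quitting, the agent guesses $\beta$ and alternates between listing the fixed environment for $\mathcal B$ and sending the bits of $x$. An agent quits as soon as it sees $\bot$. Until it quits, it behaves as follows.

(18) At move $0$ it sends $k$. If the partner's move $0$ is a smaller number, it becomes the **holder**. If that move is a larger number, it becomes the **reader**. Otherwise it quits. Round $i\geq0$ consists of moves $3i+1$, $3i+2$ and $3i+3$.

- (a) *Holder.* Let $\rho$ be the string of answers received in earlier rounds. At move $3i+1$, quit if $G(\rho)=0$, and otherwise send $G(\rho)$. At move $3i+2$, send $0$. At move $3i+3$, quit unless the partner's move $3i+2$ was a number. If it was, take it as the next answer and output the literal $\mu$ of the content just sent.
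- (b) *Reader.* At move $3i+1$, send $0$. At move $3i+2$, check that the partner's move $3i+1$ was a number $1+\langle c,m\rangle$, and that the triples $(\theta,\lambda,w)$ of the contents received so far form a sequence in $T$. Quit if not, and otherwise send $f(m)$. At move $3i+3$, output the literal $\lambda$ of $c$.
- (c) *Guesses.* Guess the sentence of the first content once it has been sent or received, and $\beta$ before then.

*Degrees.* The agent is total and computable from $x$. It also computes $x$, as one sees by feeding it $\bot$. Every degree in $\mathcal D$ occurs, with the zero vault.

*Weak self-centering.* Run the agent against any sequence. If it quits, it describes $\mathcal B$ and converges to $\beta$. If it is the holder forever, the answers it receives form a path of $G$, and soundness applies. If it is the reader forever, the triples it receives form a path of $T$, which yields a record. In the last two cases the agent outputs the environment of a record, interspersed with numbers, and converges to the sentence of that record.

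*Coordination.* If one of two members quits, both do, and they coordinate on $\beta$. If neither quits, one is the holder and the other is the reader, so they converge to the same sentence. By weak self-centering, it belongs to $\pi$ and is true in both structures described.

*Partners.* Let $\Phi\in\Sigma$ have parameters $(k,x,f,T,G)$, and let $\mathcal M\in\mathbf A$. Choose a path $(\theta,\lambda_i,w_i)_i$ of $T$ with $\mathcal M\models\theta$, and an environment $(\mu_i)_i$ for $\mathcal M$. Apply Lemma (16) to $f$ and
$$h(i)=(\theta,\lambda_i,w_i,\mu_i,x(i)).$$
The resulting vault $G'$ is sound, since it has only one path. Its degree is in $\mathcal D_0$, since $h$ computes $x$. So $\Sigma$ has a member $\Psi$ of rank $k+1$ with vault $G'$.

In the play of $\Psi$ and $\Phi$, clause (16)(b) shows by induction that the answers follow the path of $G'$ and that the contents are $h(0),h(1),\dots$. All checks succeed, and no $\lambda_i$ or $\mu_i$ is $\bot$. So nobody quits, and $\Psi$ describes $\mathcal M$. ■

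## 5 Unrestricted Groups

Agents that need not cope with outsiders can simply pool their information. We code records effectively by elements of $2^N$.

(19) LEMMA: Let $(\mathbf A,\pi)$ be grounded. Let $P_0,P_1,\dots\subseteq2^N$ be nonempty, and let $\Gamma_0,\Gamma_1,\dots$ be Turing functionals. Suppose that, for all $k$ and all $x\in P_k$:

- (a) $\Gamma_k(x\oplus y)$ is a record for every $y\in P_{k+1}$;
- (b) for each $\mathcal M\in\mathbf A$ not isomorphic to $\mathcal B$, one of these is a record for $\mathcal M$.

Then some solving group has exactly the degrees of the elements of $\bigcup_kP_k$.

*Proof:* Take one agent for each pair $(k,x)$ with $x\in P_k$. It sends its rank $k$ at move $0$ and the bits of $x$ at odd moves.

If the partner's first move is not one of the numbers $k\pm1$, it uses the remaining moves to list the environment for $\mathcal B$, and it guesses $\beta$.

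Otherwise let $l$ be the smaller rank. At move $2n>0$ it runs $\Gamma_l$ for $n$ steps on the bits exchanged so far, putting the set of lower rank first and reading malformed bits as $0$. It outputs the next literal of the record if that is available, and sends $0$ if not. It guesses the sentence of the record once that is available, and $\beta$ before then.

The agent is total and has the degree of $x$. Members of adjacent ranks compute the same record, by (a). All other pairs describe $\mathcal B$ and guess $\beta$. Clause (b), together with self-play for $\mathcal B$, gives Definition (3)(b). ■

### 5.1 A Prescribed Member

The following is a form of the Posner–Robinson theorem [PR81]. We include the standard proof because we need the uniformity in $h$.

(20) LEMMA: Let $x,z,X\subseteq N$ satisfy $x\not\le_Tz$ and $X\not\le_Tz$. There is a Turing functional $\Gamma$ such that, for every $h\in2^N$, some $y$ satisfies $\Gamma(x\oplus(z\oplus y))=h$ and $X\not\le_Tz\oplus y$.

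*Proof:* Complementing $x$ if necessary, assume that $N-x$ is not computably enumerable in $z$. We build $y=\bigcup_s\sigma_s$, starting from the empty string.

Given $\sigma_s$, let $\tau_m=\sigma_s\,h(s)\,0^m1$. Let $W$ be the set of $m$ such that two extensions $\eta$ of $\tau_m$ give different halting values of $\varphi_s^{z\oplus\eta}$ on some input. Since $W$ is computably enumerable in $z$, it differs from $N-x$. So there is an $m$ with $m\in W$ iff $m\in x$.

If $m\notin x$, put $\sigma_{s+1}=\tau_m$. Then $\varphi_s^{z\oplus y}$ is partial or computable from $z$. If $m\in x$, take the first pair of extensions witnessing $m\in W$, and let $\sigma_{s+1}$ be one whose value disagrees with $X$. In both cases $\varphi_s^{z\oplus y}\ne X$.

Given $\sigma_s$, we read $h(s)$ and $m$ from $y$, and $x$ tells us which case occurred. In the second case $z$ finds the two incompatible extensions, and $y$ selects $\sigma_{s+1}$. This procedure does not depend on $h$. ■

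*Proof of Theorem (7):* Part (c) is Proposition (10), applied to a sentence isolating $\mathcal M$.

In (b), necessity follows from Corollary (13) and Proposition (14). For the rest, apply Theorem (17) with every $X_j=X$ and with $\mathcal D=\{\mathbf d\in\mathcal D_1\mid X\not\le_T\mathbf d\}$.

In (a), the condition $X\not\le_T\mathbf d$ is clearly necessary. Also, an agent that describes $\mathcal M$ against a computable partner computes the whole play and so knows $\mathcal M$. Thus $\mathbf d\neq\mathbf 0$ is necessary.

Conversely, let $z_0$ be noncomputable with $X\not\le_Tz_0$. Choose $z_1$ Turing incomparable with $z_0$ and with $X\not\le_Tz_1$. This is possible because lower cones are countable and upper cones of noncomputable sets are meager. Put $z_k=z_{k\bmod2}$ and $P_0=\{z_0\oplus\emptyset\}$.

For each $k$ and each record $h$, apply Lemma (20) with $x=z_k$ and $z=z_{k+1}$, and put the resulting set $z_{k+1}\oplus y$ into $P_{k+1}$. Every element of $P_k$ has $z_k$ as its even part, so Lemma (19) applies. The group it gives has a member of the degree of $z_0$, and no member computes $X$. ■

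### 5.2 Minimal Degrees

In Theorem (7)(b) no member can be hyperimmune-free. Without self-centering, all of them can be.

(21) THEOREM: Every grounded problem has a solving group all of whose members have minimal, computably traceable degree.

A **perfect tree** here is a computable map $L:2^{<N}\to2^{<N}$ such that $L(\sigma0)$ and $L(\sigma1)$ are incompatible extensions of $L(\sigma)$. Its branches are the sets $\bigcup_nL(u|_n)$ for $u\in 2^N$. A **subtree** of $L$ is a perfect tree whose branches are branches of $L$. We write $L/\eta$ for the subtree $\sigma\mapsto L(\eta\sigma)$. We use a classical fact [Spe56, MM68, TZ01].

(22) LEMMA: For every perfect tree $L$ and every $e$, there is a subtree each of whose branches $x$ has the following properties. First, $x\ne\varphi_e$. Second, if $\varphi^x_e$ is total, then it has a trace with $|D_n|\le2^n$, and it either is computable or computes $x$.

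*Proof:* Pass to a subtree that avoids $\varphi_e$. If some subtree $L/\eta$ makes $\varphi_e^x$ diverge at a fixed input on all branches, take it. Otherwise an effective search gives a subtree $L'$ such that $\varphi_e^{L'(\sigma)}(|\sigma|)$ halts for every $\sigma$. The values at level $n$ form $D_n$.

Now pass either to a subtree with no disagreeing computations of $\varphi_e$, or to one in which the two successors of every node give disagreeing computations. In the first case $\varphi^x_e$ is computable. In the second it computes $x$. ■

*Proof of Theorem (21):* We construct sets $x_u$ and $y_v$, for $u,v\in2^N$, such that one functional computes $u\oplus v$ from $x_u\oplus y_v$. The idea is that each side records the noneffective choices made on the other side.

At stage $s$ we have perfect trees $L_\sigma$ and $R_\sigma$ for all $\sigma\in2^s$. Initially both are the identity. The stage has three steps.

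1. For each $\sigma$, choose a subtree $L'_\sigma$ of $L_\sigma$ by Lemma (22), with $e=s$. Let $c$ code the finite list of their indices.
2. For each $\sigma$, choose a subtree $R'_\sigma$ of $R_\sigma/0^c1$ in the same way. Let $d$ code the list of their indices.
3. For $i=0,1$, put $L_{\sigma i}=L'_\sigma/0^d1i$ and $R_{\sigma i}=R'_\sigma/i$.

By compactness, choose a common branch $x_u$ of the trees $L_{u|_s}$ and a common branch $y_v$ of the trees $R_{v|_s}$. By Lemma (22), all these sets have minimal, computably traceable degree.

Suppose we have $x_u\oplus y_v$ and already know $\sigma=u|_s$, $\tau=v|_s$ and an index of $R_\tau$. Following $y_v$ through $R_\tau$ gives $c$, and hence an index of $L'_\sigma$. Following $x_u$ through $L'_\sigma$ gives $d$ and $u(s)$. From $d$ we get an index of $R'_\tau$, and following $y_v$ through that tree gives $v(s)$. We now have an index of $R_{v|_{s+1}}$ and can continue.

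For even $k$ let $P_k=\{x_u\mid u\text{ is a record}\}$. For odd $k$ let $P_k=\{y_v\mid v\text{ is a record}\}$. Let $\Gamma_k$ recover the record that indexes the element of $P_{k+1}$. Lemma (19) applies. ■

## 6 Separation Results

### 6.1 Models of Arithmetic

Let $\mathbf{PA}_0$ be Peano arithmetic with induction restricted to bounded formulas, and let $\mathbf K$ be the class of its countable models. Parts (b) and (d) below strengthen [AM01, Theorem (80)] under self-centering assumptions. Parts (a) and (c) show that each strengthening fails when its assumption is relaxed.

(23) THEOREM: Let $\pi$ be any set of sentences such that $(\mathbf K,\pi)$ is a problem.

- (a) Some solving group consists of agents of minimal, computably traceable degree. None of them knows a nonstandard model.
- (b) No weakly self-centered solving group consists of agents of computably traceable degree.
- (c) Some weakly self-centered solving group has no member who knows a nonstandard model.
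- (d) Every self-centered solving group has a member who knows a nonstandard model.

We need two lemmas. The first is Tennenbaum's argument for bounded induction (cf. [McA82]). Let $p_n$ be the $n$th prime.

(24) LEMMA: Every nonstandard $\mathcal M\in\mathbf K$ has an element $c$ such that the characteristic function $Z$ of $\{n\mid p_n\text{ divides }c\}$ is DNR. Every environment for $\mathcal M$ computes $Z$.

*Proof:* For $i=0,1$, choose a bounded formula $\delta_i$ such that $\exists w\,\delta_i(p,w)$ defines $\{p_n\mid\varphi_n(n)=i\}$ in the standard model. Fix a nonstandard $a$. The bounded formula
$$\exists c<a\ \forall p\le k\ \Big(p\text{ is prime}\to\big(p\mid c\ \leftrightarrow\ \exists w\le k\,(\delta_0(p,w)\wedge\forall w'\le w\,\neg\delta_1(p,w'))\big)\Big)$$
holds of every standard $k$. By bounded induction it also holds of some nonstandard $k$. A witness $c$ for this $k$ is divisible by $p_n$ when $\varphi_n(n)=0$, and is not when $\varphi_n(n)=1$.

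Division with a unique remainder is provable in $\mathbf{PA}_0$. So, for any variable $v$ and any $n$, every environment for a member of $\mathbf K$ contains a **division literal** $v\doteq\overline{p_n}\cdot w+\overline r$, where $w$ is a variable and $r<p_n$. If $v$ names $c$, this literal determines $Z(n)$. ■

(25) LEMMA: There is a computable function $\ell$ such that, if $Z\in2^N$ is DNR, then $j\mapsto Z|_{\ell(j)}$ has no trace with $|D_j|\le4^j$.

*Proof:* Compute an index $n(j,i)$ for the following program. On input $w$, it finds the finite set of binary strings with canonical index $\varphi_j(j)$ and returns bit $w$ of its $i$th element. Let $\ell(j)=1+\max_{i<4^j}n(j,i)$.

Suppose $\varphi_j$ gives such a trace, and let $Z|_{\ell(j)}$ be the $i$th element of $D_j$. For $n=n(j,i)$ we get $\varphi_n(n)=Z(n)$, a contradiction. ■

*Proof of Theorem (23):* The standard model makes the problem grounded. Part (a) follows from Theorem (21) and Lemmas (24) and (25). Part (c) follows from Theorem (17), with $\mathcal D=\mathcal D_0$, and Lemma (24).

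For (d), the set of Diophantine equations with no solution in $N$ is not computably enumerable [Mat93]. So some existential sentence is false in the standard model but consistent with $\mathbf{PA}_0$. Apply Proposition (10) to it.

For (b), suppose that $\Psi$ and $\Phi$ are computably traceable, that $\Psi$ is weakly self-centered, and that $\Psi$ describes a nonstandard model in their play $(b,a)$. Every $\Psi$-computable function has a computable bound. So Lemma (12) gives a computable bound on $a$. This in turn gives a $\Psi$-computable, hence a computable, bound on $b$. Let $g$ be computable and bound both sequences.

Take $t$ and $C$ from Lemma (9), with $\varepsilon$ any valid existential sentence. Let $Q$ be the set of members of $C$ bounded by $g$. Let $v$ be a variable that names, in $e(a)$, the element $c$ of Lemma (24), and let $Z$ be the corresponding DNR function.

For each $a'\in Q$, the environment $e(a')$ contains a division literal for $v$ and every $p_n$. By effective compactness, $\Psi$ can find a number $u(j)$ such that, for all $a'\in Q$ and all $n<\ell(j)$, such a literal occurs in $\Psi[a']$ between moves $t$ and $u(j)$. Enlarging $u$, we may assume that it is computable.

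Let $F_j$ be the finite set of $g$-bounded strings of length at most $u(j)$. The restrictions of $\Psi$ and $\Phi$ to $F_j$ determine the play through move $u(j)$, and hence determine $Z|_{\ell(j)}$. The decoding can be made to halt on every pair of candidate tables: it returns the empty string if the simulation fails or a division literal is missing.

Each of the two sequences of restrictions has a trace with $|D_j|\le2^j$. Decoding all pairs gives a trace for $j\mapsto Z|_{\ell(j)}$ with at most $4^j$ elements at level $j$. This contradicts Lemma (25). ■

### 6.2 Structures That Need Leaders

Example (8) needs a leader among self-centered agents, but not among weakly self-centered ones. The next problem needs leaders among weakly self-centered agents, but not among unrestricted ones. It also shows that the existence claim in Theorem (7)(b) does not extend to all isolated noncomputable structures.

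Write $\omega_1^x$ for the least ordinal with no $x$-computable copy, and $\omega_1^{CK}$ for $\omega_1^\emptyset$. We use two standard facts [Sac90]. By Spector's boundedness theorem, every member of a $\Sigma^1_1(x)$ set of well-orderings has order type below $\omega_1^x$. Also, the set $E=\{x\in2^N\mid\omega_1^x=\omega_1^{CK}\}$ has measure one.

(26) PROPOSITION: Let $\mathcal M$ be the linear order $\omega_1^{CK}$ and $\mathcal B$ the one-element order. Let $\varepsilon$ say that there are at least two elements. For the problem $(\{\mathcal B,\mathcal M\},\{\varepsilon,\neg\varepsilon\})$:

- (a) every member of every weakly self-centered solving group knows $\mathcal M$;
- (b) some solving group has no leader for $\mathcal M$.

*Proof:* (a) Let $\Phi$ be a member. By Proposition (14), there is a nonempty $\Sigma^1_1(\Phi)$ set of environments for $\mathcal M$. Each of them uniformly computes a well-ordering of type $\omega_1^{CK}$. By boundedness $\omega_1^{CK}<\omega_1^\Phi$, so $\Phi$ knows $\mathcal M$.

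(b) No element of $E$ knows $\mathcal M$. Let $r\in2^N$ be a record for $\mathcal M$. Bitwise addition of $r$ preserves measure, so there is an $x$ with both $x$ and $x+r$ in $E$. Apply Lemma (19) with $P_k=\{x\}$ for even $k$, $P_k=\{x+r\}$ for odd $k$, and bitwise addition as every $\Gamma_k$. ■

(27) *Remark:* Some structures need a leader in every solving group. Slaman [Sla98] and Wehner [Weh98] constructed a structure known by exactly the noncomputable sets. In any play describing it, one of the two agents is noncomputable, and that agent is a leader.

## 7 Final Notes

The paradigm, both notions of self-centering, the strategy of leadership and the example of $\mathbf{PA}_0$ come from Agostini and Montagna [AM01]. Their Section 7 compares computable agents with arbitrary ones, and we know of no earlier classification of the degrees in between. Coordination between computable players exchanging bits is studied in [MO99, CJMSS05]. Bazhenov and San Mauro [BSM21] study the oracles needed by a single learner to whom a structure is presented. In our setting the agents must produce the presentation themselves.

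Lemma (20) is due in substance to Posner and Robinson [PR81]. The closest relative of Lemma (16) that we know is an observation of Habič and of Friedman, reported in [FH21]: a real unbounded over a countable model of set theory can be used to decode any given real from a suitable Cohen generic. The idea of using an unbounded function as the key is therefore not new. Lemma (16) adds that every incorrect run of the decoder reaches a dead end. This is what makes the holder weakly self-centered, and Corollary (13) shows that a merely noncomputable key is not enough for it. Theorem (11) builds on the classical compactness argument that any majorant of a $\Pi^0_1$ function singleton computes it; see [Ger23, Lemma 2.2].

The alternating coding in Theorem (21) follows an idea of Mostowski, presented in [HHKVW19]. Joins of two minimal degrees are well studied. For example, Ellison and Lewis [EL10] show that every generalized high degree is such a join. A solving group requires two whole families of sets, with one decoder that succeeds on every pair taken across them.

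The exact classification in Theorem (7) concerns isolated, finitely generated structures. For arithmetic we have only the bounds of Theorem (23). We leave open which hyperimmune-free degrees can occur in a weakly self-centered solving group for $\mathbf K$ in which nobody knows a nonstandard model.

## References

[AM01] A. Agostini and F. Montagna. Group solvability. Manuscript, October 26, 2001.

[BSM21] N. Bazhenov and L. San Mauro. On the Turing complexity of learning finite families of algebraic structures. arXiv:2106.14515, 2021.

[CJMSS05] J. Case, S. Jain, F. Montagna, G. Simi, and A. Sorbi. On learning to coordinate: random bits help, insightful normal forms, and competency isomorphisms. *Journal of Computer and System Sciences*, 71:308–332, 2005.

[EL10] P. Ellison and A. E. M. Lewis. Joining up to the generalized high degrees. *Proceedings of the American Mathematical Society*, 138:2949–2960, 2010.

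[FH21] S.-D. Friedman and D. Hathaway. Generic coding with help and amalgamation failure. *Journal of Symbolic Logic*, 86, 2021. arXiv:1808.10304.

[Ger23] P. Gerdes. A $\Pi^0_2$ singleton of minimal arithmetic degree. arXiv:2308.12102, 2023.

[HHKVW19] M. E. Habič, J. D. Hamkins, L. D. Klausner, J. Verner, and K. J. Williams. Set-theoretic blockchains. *Archive for Mathematical Logic*, 58:965–997, 2019.

[Mat93] Y. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[McA82] K. McAloon. On the complexity of models of arithmetic. *Journal of Symbolic Logic*, 47:403–415, 1982.

[MM68] W. Miller and D. A. Martin. The degrees of hyperimmune sets. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 14:159–166, 1968.

[MO99] F. Montagna and D. Osherson. Learning to coordinate: a recursion theoretic perspective. *Synthese*, 118:363–382, 1999.

[PR81] D. B. Posner and R. W. Robinson. Degrees joining to $\mathbf 0'$. *Journal of Symbolic Logic*, 46:714–722, 1981.

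[Sac90] G. E. Sacks. *Higher Recursion Theory*. Springer, 1990.

[Sla98] T. A. Slaman. Relative to any nonrecursive set. *Proceedings of the American Mathematical Society*, 126:2117–2122, 1998.

[Spe56] C. Spector. On degrees of recursive unsolvability. *Annals of Mathematics*, 64:581–592, 1956.

[TZ01] S. A. Terwijn and D. Zambella. Computational randomness and lowness. *Journal of Symbolic Logic*, 66:1199–1205, 2001.

[Weh98] S. Wehner. Enumerations, countable structures and Turing degrees. *Proceedings of the American Mathematical Society*, 126:2131–2139, 1998.
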